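\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{example}[lemma]{Example}
\newtheorem{remark}[lemma]{Remark}
\newenvironment{claim}{\par\smallskip\noindent{\bf Claim:} }{\par\smallskip}
\newcommand{\G}{{\cal G}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pot}{\mathrm{Pot}}

\title{Standing Bids in Mean-Payoff Poorman-Bidding Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a bidding game on a graph, an auction decides in each round which player moves a token. Under \emph{poorman} bidding, the winner pays the bank. Avni, Henzinger, and Ibsen-Jensen showed that a strongly-connected mean-payoff poorman game has the same value as a random-turn game whose bias is Max's share of the money. Their strategy has positional moves, but it keeps rescaling its bids. We ask how often the bids need to change. Max posts a table with a bid and a move for each vertex, and we count how often he revises it in the first $n$ rounds. We determine the optimal count for deterministic strategies, including its leading constant, for every strongly-connected game, all positive budgets, and every target payoff strictly between the least cycle mean and the value. The count is $K\ln n$ when Max chooses when to revise, and $\kappa\ln n\ln\ln n$ when the revision times are fixed in advance. The constants come from lotteries over the cycles of the graph: $K$ is determined by a gain--loss ratio and $\kappa$ by an integral of certainty equivalents. In contrast, Min, who is favored by the $\liminf$ in the payoff, gets arbitrarily close to the value with any infinite set of revision times.
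\end{abstract}

\section{Introduction}
Games on graphs are a standard model for the ongoing interaction between a system and its environment. Two players move a token along the edges of a finite graph, and the resulting infinite path determines a payoff. In a \emph{bidding game} \cite{LLPSU99}, the players have budgets and each move is sold to the higher bidder. With \emph{poorman} bidding, the price goes to the bank. In a \emph{mean-payoff} game, Max wants the $\liminf$ of the average weight to be high, and Min wants it to be low.

Avni, Henzinger, and Ibsen-Jensen \cite{AHI18} solved mean-payoff poorman games. If the graph is strongly connected and Max owns a share $r$ of the money, then the value is $g(r)$, the value of the \emph{random-turn game} in which a coin gives Max each move with probability $r$. Their optimal strategy is almost positional. Its moves are fixed, and so are the proportions between its bids at different vertices. The scale of the bids, however, is recomputed after every bidding.

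The application that motivates \cite{AHI18} is online advertising. There, it is natural to leave standing bids with the platform and to revise them only occasionally. We thus ask:
\begin{center}
\emph{How often must Max revise his bids in order to guarantee a given payoff?}
\end{center}
Max posts a \emph{table}, which lists a bid and a move for every vertex, and each change of table is a \emph{revision}. We consider two rules for timing. Under the first, Max watches the game and revises when he wishes. Under the second, he revises only at the times of a \emph{calendar} that is fixed before the game. Strategies are deterministic, and his opponent is unrestricted.

\begin{example}\label{ex:slot}
A website sells one ad slot every day. We model it by one vertex with two loops, of weight $1$ if Max's ad is shown and $0$ otherwise. Max prefers the first loop, so a table amounts to a single standing bid. Suppose that he owns half of the money and wants a third of the days. No constant bid works. If it is positive, Min concedes until he is bankrupt, and if it is zero, she outbids him forever at a tiny total price. Our results show that the optimal number of revisions in $n$ days is about $16.8\ln n$. On the best calendar it is about $8.7\ln n\ln\ln n$.\hfill\qed
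\end{example}

We answer the question for every strongly-connected game, every $r\in(0,1)$, and every target $c$ with $m_*<c<g(r)$. Here $m_*$ is the least mean weight of a cycle, which Max obtains without bidding.

The answer refines the equivalence with random-turn games. Fix Max's moves, and label each step of a simple cycle with the winner of its bidding. A lottery over labelled cycles is \emph{$r$-fair} if, at every vertex, Max wins on average at least a fraction $r$ of the biddings. Let $m$ be the mean weight of the drawn cycle. Then $g(r)=\max\min\Ex[m]$, where Max picks the moves and Min picks a fair lottery. When a table stands for a long time, Min can spend all of that time on one cycle, so the spread of $m$ matters too. Two classical measures of risk capture its effect:
\begin{equation}\label{eq:dual}
\Gamma(r,c)=\max\,\inf\frac{\Ex[(m-c)^+]}{\Ex[(c-m)^+]},\qquad
R(r,u)=\max\,\min\Big(-\frac1u\ln\Ex[e^{-um}]\Big).
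\end{equation}
The first is a \emph{gain--loss ratio}, and the second is a \emph{certainty equivalent} with risk aversion $u>0$.

When Max chooses the times, the optimal number of revisions is $K\ln n$ (Theorem~\ref{thm:free}), where
\[
\frac1K=s-1-\ln s\quad\text{for}\quad s=\frac{\ln\Gamma(r,c)}{\Gamma(r,c)-1}.
\]
On a calendar, it is $\kappa\ln n\ln\ln n$ (Theorem~\ref{thm:cal}), where
\[
\frac1\kappa=\int_0^\infty\big(R(r,u)-c\big)^+\,du .
\]
In both cases, every larger constant can be achieved and no smaller one can. The second lower bound holds for all calendars, however irregular. Below these orders of growth, Max guarantees nothing above $m_*$, and both constants tend to infinity as $c$ approaches the value.

The iterated logarithm may be unexpected in a game without chance. The intuition is that the game behaves as if a lottery were drawn once between every two revisions. With $\kappa'\ln\ln n$ draws per unit of $\ln n$, the average at time $n$ falls below $c$ with probability roughly $(\ln n)^{-\kappa'/\kappa}$. Up to time $n$ there are about $\ln n$ independent chances for such a fall, so $\kappa'=\kappa$ is the threshold in the Borel--Cantelli lemma. We do not use this heuristic in the proofs.

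Finally, the players are far from symmetric. Min gets arbitrarily close to the value on every infinite calendar (Theorem~\ref{thm:min}). This quantifies an observation in \cite{AHI18}, where a simple queue strategy serves Min in the one-slot auction and the construction for Max is much harder.

\paragraph*{Related work}
Mean-payoff bidding games were solved for Richman bidding, in which the winner pays the loser, in \cite{AHC19}, for poorman bidding in \cite{AHI18}, and for the intermediate taxman rules in \cite{AHZ19}. Simpler strategies, whose bids depend on the current budget, appear in \cite{AJZ21}. We borrow the \emph{potentials} and \emph{strengths} that these papers use. Closest to our question is the block strategy of \cite{AHC19}, studied further in \cite{AAE26}, which keeps its scale while the accumulated weight stays in an interval of fixed width. When Min concedes every bidding in the one-slot auction, both this strategy and that of \cite{AHI18} revise linearly often. We know of no earlier sublinear upper bound or nontrivial lower bound on revisions in bidding games. Worst-case guarantees for a pacing rule that adjusts the bid after every auction are given in \cite{FKKMT26}. Limited switching is well studied in online learning \cite{AT18}, where the goal is low regret at a finite horizon.

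We treat a linear combination of the budgets as the capital of a gambler, in the manner of game-theoretic probability \cite{SV01}. Rebalancing only when a tracked quantity has changed by a fixed factor is also an idea from that area \cite{TKT09}. The gain--loss ratio and its duality with prices are due to Bernardo and Ledoit \cite{BL00}. As a function of $\Gamma$, the number $e^{1/K}$ is Specht's ratio from the reverse arithmetic--geometric mean inequality \cite{Spe60}.

\section{Preliminaries}
A game $\G=\langle V,E,w\rangle$ is a finite strongly-connected directed graph with at least one edge and a weight function $w:E\to\mathbb R$. Parallel edges are allowed. The vertex weights of \cite{AHI18} are the special case in which each edge carries the weight of its source. Let $W=\max w-\min w+1$. We say that $c$ is \emph{in range} if $\min w-1\le c\le\max w+1$, in which case $|w(e)-c|\le W$ for every edge $e$.

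\paragraph{Strategies and plays}
The budgets of Max and Min at \emph{time} $n$, that is, after $n$ rounds, are $B_n$ and $B'_n$. Both are initially positive, and Max's \emph{ratio} is $r=B_0/(B_0+B'_0)$. In each round, both players submit non-negative bids that do not exceed their budgets. The higher bidder pays his bid to the bank and picks the next edge. The initial vertex and the deterministic rule for breaking ties are arbitrary. The payoff of a play $\pi$ is $\liminf_n w(\pi^n)/n$, where $w(\pi^n)$ is the weight of its first $n$ edges. A Max strategy \emph{guarantees} $c$ if each of its plays has payoff at least $c$.

\begin{definition}({\bf Tables and revisions})
A \emph{table} $(b,f)$ assigns to each vertex $v$ a price $b(v)\ge0$ and an outgoing edge $f(v)$. We write $\|b\|=\max_vb(v)$. A Max strategy posts a table after every history. If the token is on $v$, he bids $b(v)$, which must be legal, and takes $f(v)$ upon winning. A \emph{revision} occurs at time $t\geq1$ if the tables at times $t-1$ and $t$ differ. The number of revisions up to time $n$ in a play is $N(n)$.
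\end{definition}

Every deterministic strategy can be written in this form.

\begin{definition}({\bf Calendars})
A \emph{calendar} is a set $T$ of positive integers, and $N_T(n)=|T\cap[1,n]|$. A strategy \emph{follows} $T$ if in each of its plays all revisions occur at times in $T$. The tables that it posts may depend on the entire history.
\end{definition}

\paragraph{Random-turn games}
For $p\in(0,1)$, let $g(p)$ be the expected mean payoff under optimal play when, in every round, Max picks the edge with probability $p$ and Min picks it otherwise. We use the standard optimality equation. There is a function $\Pot:V\to\mathbb R$ such that, for every $v$,
\begin{equation}\label{eq:pot}
g(p)+\Pot(v)=p\max_eQ(e)+(1-p)\min_eQ(e),\qquad Q(e)=w(e)+\Pot(\mathrm{head}(e)),
\end{equation}
where $e$ ranges over the edges that leave $v$. See \cite[Section~4.2]{AHI18}; for weights on edges, apply the equation there to the line graph.

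\paragraph{Walks and their cost}
A \emph{step} is an edge with a label $\xi\in\{0,1\}$. It is \emph{winning} (for Max) if $\xi=1$ and \emph{losing} otherwise. An \emph{$f$-walk} is a sequence of consecutive steps in which every winning step from a vertex $v$ uses $f(v)$. An \emph{$f$-cycle} is a closed $f$-walk along a simple cycle. Every finite $f$-walk splits into $f$-cycles and fewer than $|V|$ other steps.

A finite walk $\pi$ has length $|\pi|$, weight $w(\pi)$, and mean $m(\pi)=w(\pi)/|\pi|$. Given $p$, the \emph{cost} of a step from $v$ is $b(v)(\xi-p)$. The cost of $\pi$, denoted $z_b(\pi)$, is the sum of the costs of its steps. The parameter $p$ will be clear from the context.

\section{Safe Tables}
A table is safe if Max is charged for each cycle no more than the cycle is worth to him. We measure worth by the concave utilities $\phi_u(x)=\int_0^xe^{-ut}dt$, for $u\ge0$. Thus $\phi_0(x)=x$, and $\phi_u(x)=(1-e^{-ux})/u\le x$ for $u>0$. Let
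\[
F_{u,c}(\pi)=|\pi|\cdot\phi_u(m(\pi)-c),
\]
with value $0$ on the empty walk. In particular, $F_{0,c}(\pi)=w(\pi)-c|\pi|$.

\begin{definition}({\bf Safe and wide tables})
A table $(b,f)$ is \emph{$(p,u,c)$-safe} if $z_b(C)\le F_{u,c}(C)$ for every $f$-cycle $C$. For $\gamma\ge1$, it is \emph{$\gamma$-wide} for $(p,c)$ if both $(b,f)$ and $(\gamma b,f)$ are $(p,0,c)$-safe. We define
\begin{align*}
\Gamma(p,c)&=\sup\{\gamma:\text{some table is $\gamma$-wide for }(p,c)\},\\
R(p,u)&=\sup\{c:\text{some table is $(p,u,c)$-safe}\},\qquad
I(p,c)=\int_0^\infty(R(p,u)-c)^+du.
\end{align*}
\end{definition}

Safety is preserved when $c$ decreases, and a $\gamma$-wide table is $\gamma'$-wide for all $\gamma'\in[1,\gamma]$.

These definitions agree with~\eqref{eq:dual}. Formally, a distribution on $f$-cycles is \emph{$p$-fair} if $\Ex[z_b(C)/|C|]\ge0$ for all $b\ge0$. Let $\chi$ be a real function. By Farkas' lemma, there is $b\ge0$ with $z_b(C)\le|C|\chi(m(C))$ for all $f$-cycles $C$ if and only if $\Ex[\chi(m)]\ge0$ for all $p$-fair distributions. Taking $\chi(m)=\phi_u(m-c)$ gives the formula for $R$. Taking $\chi(m)=(m-c)^+/\gamma-(c-m)^+$ gives the formula for $\Gamma$ when $c\le g(p)$, where a fraction with denominator $0$ is read as $\infty$.

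\subsection{Warm up: the one-slot auction}
In Example~\ref{ex:slot}, let $0<c<r$. A bid $\beta$ for the loop of weight $1$ is $(r,0,c)$-safe if and only if $(1-r)\beta\le1-c$ and $-r\beta\le-c$. The safe bids form an interval, and $\Gamma$ is the ratio of its endpoints. The worst fair lottery is a single coin toss with bias $r$. Hence
\[
\Gamma(r,c)=\frac{r(1-c)}{(1-r)c},\qquad R(r,u)=-\frac1u\ln(1-r+re^{-u}).
\]
For $c=r-\epsilon$ and $\epsilon\to0$, this gives $K\sim8r^2(1-r)^2/\epsilon^2$ and $\kappa\sim r(1-r)/\epsilon^2$.

The role of $\Gamma$ is the following. A scaled safe table guarantees Max an exchange rate between money and weight. As his lead over the target grows, he wants to lower this rate. A wide table guarantees a whole interval of rates at once, so it can stand until the lead has changed by a constant factor.

\subsection{From cycles to walks}
We first show that Min can exploit a high price, wherever in the graph it is posted. Let $\lambda=(1-p)/(2|V|)$ and $\eta=\lambda^{|V|}$.

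\begin{lemma}\label{lem:steer}
Let $(b,f)$ be a table and $0<\beta\le\|b\|$. From every vertex there is an infinite $f$-walk whose prefixes $\pi$ satisfy $z_b(\pi)\ge\beta(\eta|\pi|-1)$.
\end{lemma}
\begin{proof}
Fewer than $|V|$ prices are below $\beta$. So one of the intervals $(\beta\lambda^{i+1},\beta\lambda^i)$, for $0\le i<|V|$, contains no price. Write it as $(\lambda a,a)$. Call $v$ \emph{expensive} if $b(v)\ge a$. At an expensive vertex, take the winning step. Elsewhere, take a losing step along a shortest path to an expensive vertex. A prefix $\pi$ with $k$ winning steps has at most $(k+1)(|V|-1)$ losing steps, so $k+1\ge|\pi|/|V|$. Therefore
\[
z_b(\pi)\ge(1-p)ak-(k+1)|V|\lambda a=(1-p)a\Big(\frac{k+1}2-1\Big)\ge\lambda a|\pi|-a\ge\beta(\eta|\pi|-1).\qedhere
\]
\end{proof}

The next lemma is used in all our bounds. It is important that $M$ does not depend on the table.

\begin{lemma}\label{lem:walk}
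For $p\in(0,1)$ and $U\ge0$, there is $M\ge W/\eta$ such that the following hold for all $u\in[0,U]$, all $c$ in range, and all tables $(b,f)$.
\begin{enumerate}
\item[(a)] If the table is $(p,u,c)$-safe, then $\|b\|\le W/\eta$, and $z_b(\pi)\le F_{u,c}(\pi)+M$ for every finite $f$-walk~$\pi$.
\item[(b)] Otherwise, from every vertex there is an infinite $f$-walk whose prefixes $\pi$ satisfy $z_b(\pi)\ge F_{u,c}(\pi)-M$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $F=F_{u,c}$ and note that $F(\pi)\le W|\pi|$. Suppose first that $\|b\|>W/\eta$. Apply Lemma~\ref{lem:steer} with $\beta=\|b\|$ and split a long prefix into cycles. One of them has $z_b(C)>W|C|$, so the table is not safe. Lemma~\ref{lem:steer} with $\beta=W/\eta$ gives (b).

Now let $\|b\|\le W/\eta$. The function $(\ell,d)\mapsto\ell\phi_u(d/\ell)$ has bounded partial derivatives on the cone $|d|\le W\ell$, uniformly for $u\le U$. Thus deleting at most $2|V|$ steps from a walk changes both $F$ and $z_b$ by a bounded amount. For (a), delete steps so that only cycles remain. By safety and Jensen's inequality, their total cost is at most the value of $F$ on their union. For (b), use losing steps to reach a cycle with $z_b(C)>F(C)$, and repeat it forever. Each prefix consists of copies of $C$ and fewer than $2|V|$ other steps.
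\end{proof}

\subsection{The two measures of risk}
\begin{lemma}\label{lem:R}
The supremum that defines $R$ is attained, and $R(p,0)=g(p)$. The function $R$ is continuous and non-increasing in $u$. It is jointly continuous in $(p,u)$, and it tends to $m_*$ as $u\to\infty$, locally uniformly in $p$. Hence, for $c>m_*$, the function $I(p,c)$ is finite and continuous, and it is positive exactly when $c<g(p)$.
\end{lemma}
\begin{proof}
Zero prices are safe for $c=m_*$. A cycle of winning steps has non-negative cost, so no table is safe for $c>\max w$. Safe prices are bounded by Lemma~\ref{lem:walk}, so the supremum is attained. Monotonicity holds since $\phi_u(x)$ is non-increasing in $u$.

Lowering $c$ by a small $\epsilon$ raises $F_{u,c}(C)$ by at least $\epsilon e^{-uW}$. Since the prices are bounded, this absorbs a small change in $(p,u)$, locally uniformly, and continuity follows. A cycle of mean $m_*$ with losing steps gives $-W/\eta\le\phi_u(m_*-R(p,u))$. Thus $R(p,u)\le m_*+\ln(1+uW/\eta)/u$.

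It remains to consider $u=0$. In the notation of~\eqref{eq:pot}, let $f(v)$ maximize $Q$, and let $b(v)=\max_eQ(e)-\min_eQ(e)$. Up to scaling, these prices are the strengths of \cite{AHI18}. Every step of an $f$-walk from $v$ along $e$ satisfies $b(v)(\xi-p)\le Q(e)-g(p)-\Pot(v)$. Summing over a cycle shows that the table is $(p,0,g(p))$-safe.

Conversely, fix any $f$ and consider the following Markov chain. With probability $p$ it takes the winning step, and otherwise it takes a losing step along a uniformly random edge that minimizes $Q$. The stationary frequencies of the steps in a recurrent class form a circulation. Decompose it into $f$-cycles, giving a positive coefficient $a_C$ to every cycle that consists of steps of the class. Then $a_C|C|$ is a distribution, which we call the \emph{random-turn lottery}. It has $\Ex[z_b(C)/|C|]=0$ for every $b$, and $\Ex[m]\le g(p)$ by~\eqref{eq:pot}. So no table is $(p,0,c)$-safe for $c>g(p)$.
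\end{proof}

\begin{lemma}\label{lem:Gamma}
Let $m_*<c<g(r)$. Then $1<\Gamma(r,c)<\infty$, and the following hold.
\begin{enumerate}
\item[(a)] If $1<\gamma<\Gamma(r,c)$, then for some $p<r$ there is a table that is $\gamma$-wide for $(p,c)$.
\item[(b)] If $\gamma>\Gamma(r,c)$, then there are $p>r$ and $c'\in(m_*,c)$ such that no table is $\gamma$-wide for $(p,c')$.
\item[(c)] $\Gamma(r,c)\to1$ as $c\uparrow g(r)$.
\end{enumerate}
\end{lemma}
\begin{proof}
An $(r,0,g(r))$-safe table satisfies the inequalities for $c$ strictly, so $\Gamma(r,c)>1$. For a $\gamma$-wide table, a cycle of mean $m_*$ with losing steps gives $\|b\|\ge c-m_*$, while $\gamma\|b\|\le W/\eta$. So $\Gamma(r,c)<\infty$. A limit of $\gamma$-wide tables is $\gamma$-wide for the limit parameters, and their prices are bounded, so compactness gives (b).

For (a), take a table $(b,f)$ that is $\gamma_1$-wide for $(r,c)$, where $\gamma_1>\gamma$. Call an $f$-cycle \emph{null} if $z_b(C)=F_{0,c}(C)=0$. For $1<t<\gamma_1$,
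\begin{equation}\label{eq:null}
t\,z_b(C)\le F_{0,c}(C),\quad\text{with equality only if $C$ is null.}
\end{equation}
Consider the steps that lie on null cycles. Every cycle $C$ of such steps is null. Indeed, the sum of all null cycles decomposes into $C$ and other cycles, and~\eqref{eq:null} must be tight for each of them. Hence there is $P:V\to\mathbb R$ such that each of these steps, from $v$ to $v'$, has cost $P(v')-P(v)$.

Put $b'(v)=b(v)(1+\epsilon P(v))$. On a null cycle,
\[
z_{b'}(C)=\epsilon\sum P(v)\big(P(v')-P(v)\big)=-\frac\epsilon2\sum\big(P(v')-P(v)\big)^2 .
\]
This is negative unless $b$, and hence $b'$, vanishes on $C$. Fix $t>1$ with $t\gamma<\gamma_1$. For small $\epsilon>0$, the prices $tb'$ and $t\gamma b'$ are non-negative, and they satisfy the safety inequality strictly on every cycle on which they do not vanish. They therefore remain safe when $r$ is lowered slightly.

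For (c), suppose otherwise. By compactness, some table $(b,f)$ is $\gamma_1$-wide for $(r,g(r))$ with $\gamma_1>1$. Averaging~\eqref{eq:null}, with $c=g(r)$, over the random-turn lottery shows that all cycles of its recurrent class are null. So there is a function $P$ with $w(e)-g(r)=P(v)-P(v')$ on each step of the class.

By~\eqref{eq:pot}, the function $\Pot-P$ is superharmonic for the chain. It is thus constant on the class, and the superharmonic inequality is tight, which means that $f(v)$ maximizes $Q$. Constancy also implies that $Q$ has the same value on all edges that the chain uses from $v$. These include a maximizer and a minimizer, so every edge that leaves $v$ is a minimizer and is used. By strong connectivity, the class uses all edges of $\G$. Then every cycle has mean $g(r)$, contradicting $m_*<g(r)$.
\end{proof}

\subsection{Capital and surplus}\label{sec:capital}
We now connect costs with money. When Max wins with a bid $\beta$, the quantity $(1-p)B_n-pB'_n$ falls by $(1-p)\beta$. When Min wins with a bid $\beta'$, it rises by $p\beta'$.

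For Max's strategies we take $p<r$. His initial \emph{capital} is $Z_0=(1-p)B_0-pB'_0>0$. His capital $Z_n$ is $Z_0$ minus the cost of the first $n$ steps, where each step is priced by the table in force. Since Min pays at least his bid whenever she wins,
\begin{equation}\label{eq:capital}
Z_n\le(1-p)B_n-pB'_n\le B_n\le B_0 .
\end{equation}
In particular, a bid of at most $Z_n$ is legal.

For the lower bounds we fix a Max strategy $\sigma$ and take $p>r$. Let $y_0=(pB'_0-(1-p)B_0)/2>0$. Min steers the play as follows. To take a losing step in round $n$, she overbids Max by $y_02^{-n}$. To take the winning step, she bids $0$; should she win a tie at $0$, she takes Max's edge herself. Her \emph{surplus} $y_n$ is $y_0$ plus the cost of the first $n$ steps. A finite walk is \emph{affordable} if each step respects the table that $\sigma$ posts at that time, and the surplus is positive after each step.

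The overbids sum to at most $y_0$, so $y_n\le pB'_n-(1-p)B_n$. Hence her budget stays positive along an affordable walk, her bids are legal, and
\begin{equation}\label{eq:surplus}
0<y_n\le B'_0 .
\end{equation}
An infinite walk whose prefixes are all affordable is thus a play of $\sigma$. A winning step never lowers the surplus, so every affordable walk can be prolonged.

\begin{lemma}\label{lem:base}
Suppose that $\sigma$ guarantees $c$, and let $c'<c$ and $A\in\mathbb R$. There is an affordable walk $\pi_0$ such that every affordable extension $\pi$ of $\pi_0$, including $\pi_0$ itself, satisfies $w(\pi)-c'|\pi|\ge A$.
\end{lemma}
\begin{proof}
Otherwise, we can alternately prolong the walk and extend it to one that violates the inequality. The resulting play has payoff at most $c'$.
\end{proof}

\section{Revising at Chosen Times}
For $\gamma>1$, let $s_1=\ln\gamma/(\gamma-1)$ and $s_2=\gamma s_1$. Then $s_1<1<s_2$ and $s_2-s_1=\ln s_2-\ln s_1$, so we may define
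\[
J(\gamma)=s_1-1-\ln s_1=s_2-1-\ln s_2 .
\]
The function $J$ is positive and continuous, and it tends to $0$ as $\gamma\to1$.

\begin{theorem}\label{thm:free}
Consider a strongly-connected game, a ratio $r\in(0,1)$, and a target $c$ with $m_*<c<g(r)$. Let $K=1/J(\Gamma(r,c))$ and $\epsilon>0$.
\begin{enumerate}
\item Max has a strategy that guarantees $c$ and has $N(n)\le(K+\epsilon)\ln n+O(1)$ on all plays.
\item Every deterministic Max strategy that guarantees $c$ has a play with $N(n)\ge(K-\epsilon)\ln n-O(1)$.
\end{enumerate}
\end{theorem}

The two proofs mirror each other. Let $D$ be Max's lead over the target, and let $\alpha>0$ be small. Max makes $ZD^\alpha$ grow by a factor of about $e^{\alpha J}$ per revision. Min keeps $D^\alpha/y$ from growing faster than that.

\begin{proof}[Proof of Part 1]
Fix $1<\gamma<\Gamma(r,c)$ and $0<J'<J(\gamma)$. It suffices to achieve $N(n)\le\ln n/J'+O(1)$. By Lemma~\ref{lem:Gamma}, there are $p<r$ and a table $(b,f)$ that is $\gamma$-wide for $(p,c)$. Let $M$ be as in Lemma~\ref{lem:walk} for $U=0$.

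For $s\in\{s_1,s_2\}$, let $h_s(x)=1-\alpha s(x-1+\delta)$. As $\alpha\to0$, the expression $\frac1\alpha\ln(x^\alpha h_s(x))$ tends locally uniformly to $\ln x-s(x-1+\delta)$. This limit equals $J(\gamma)-s\delta$ at $x=1/s$. We can thus choose $\delta\in(0,1/s_2)$ and then $\alpha>0$ so that, for both values of $s$,
\begin{equation}\label{eq:up}
x^\alpha h_s(x)\ge e^{\alpha J'}\ \text{ whenever }|x-1/s|\le\delta,\qquad\text{and}\qquad h_{s_1}(1/s_1+\delta)\ge\tfrac12 .
\end{equation}
Choose $A$ so large that $A_*=A(Z_0/B_0)^{1/\alpha}$ is at least $M/\delta$ and at least $2\alpha s_2M$. Let $D_n=A+w(\pi^n)-cn$.

Max plays in phases, numbered from $0$. If a phase starts with capital $Z$ and lead $D$, he posts $(\beta b,f)$ with $\beta=\alpha s_2Z/D$. The phase ends as soon as $x=D_n/D$ leaves the interval $(1/s_2,1/s_1)$.

\begin{claim}
The bids are legal and $D_n>0$ at all times. At the start of phase $k$, we have $ZD^\alpha\ge e^{\alpha J'k}Z_0A^\alpha$.
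\end{claim}
The last statement holds for $k=0$. Assume it for $k$. Since $Z\le B_0$, we have $D\ge A_*$. One step changes $x$ by at most $W/D\le\delta$. So throughout the phase, including its end, $x\in[1/s_2-\delta,1/s_1+\delta]$, and in particular $D_n>0$.

Let $\pi$ be the part of the phase played so far. Lemma~\ref{lem:walk}(a) bounds both $z_b(\pi)$ and $\gamma z_b(\pi)$ by $(x-1)D+M\le(x-1+\delta)D$. Since $s_2=\gamma s_1$, these two bounds give
\[
Z_n=Z-\beta z_b(\pi)\ge Z\,h_s(x)\qquad\text{for both }s\in\{s_1,s_2\}.
\]
By~\eqref{eq:up}, $Z_n\ge Z/2\ge\beta\|b\|$, so the next bid is legal. When the phase ends, $|x-1/s|\le\delta$ for one of the two values of $s$. By~\eqref{eq:up}, $ZD^\alpha$ has then grown by a factor of at least $e^{\alpha J'}$. This proves the claim.

Since $D_n>0$ at all times, the payoff is at least $c$. If phase $k$ starts by time $n$, then $B_0(A+Wn)^\alpha\ge e^{\alpha J'k}Z_0A^\alpha$. Hence $k\le\ln n/J'+O(1)$.
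\end{proof}

\begin{proof}[Proof of Part 2]
Let $\sigma$ guarantee $c$. Fix $\gamma>\Gamma(r,c)$ and $J'>J(\gamma)$. It suffices to find a play with $N(n)\ge\ln n/J'-O(1)$. Take $p$ and $c'$ from Lemma~\ref{lem:Gamma}(b), and $M$ from Lemma~\ref{lem:walk} for $U=0$.

For $s\in\{s_1,s_2\}$, small $\alpha,\delta>0$, and all $x>0$, the weighted arithmetic--geometric mean inequality gives
\[
1+\alpha s(x-1-\delta)\ \ge\ \Big(\frac{1-\alpha s(1+\delta)}{1-\alpha}\Big)^{1-\alpha}s^\alpha x^\alpha .
\]
The logarithm of the coefficient of $x^\alpha$, divided by $\alpha$, tends to $-J(\gamma)-s\delta$ as $\alpha\to0$. So we can fix $\delta$ and $\alpha$ such that, for both values of $s$,
\begin{equation}\label{eq:low}
1+\alpha s(x-1-\delta)\ge e^{-\alpha J'}x^\alpha\qquad\text{for all }x>0 .
\end{equation}
Take $A>\max(W,M/\delta)$, let $\pi_0$ be as in Lemma~\ref{lem:base}, and let $D_n=w(\pi^n)-c'n$.

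Min first follows $\pi_0$. At its end, and again at every later revision, she acts as follows. Let $(b,f)$ be the table, $y$ her surplus, and $D\ge A$ the lead. Put $\beta_s=\alpha sy/D$. The table $(b/\beta_{s_2},f)$ is not $\gamma$-wide for $(p,c')$, and $b/\beta_{s_1}=\gamma b/\beta_{s_2}$. So for one of the two values of $s$, the table $(b/\beta_s,f)$ is not $(p,0,c')$-safe. Min follows the walk that Lemma~\ref{lem:walk}(b) gives for this table until Max revises. With $x=D_n/D$, her surplus meanwhile satisfies
\[
y_n\ge y+\beta_s\big((x-1)D-M\big)\ge y\big(1+\alpha s(x-1-\delta)\big).
\]
If the walk is affordable up to time $n-1$, then $D_n\ge A-W>0$. By~\eqref{eq:low}, $y_n\ge ye^{-\alpha J'}x^\alpha>0$. By induction, the walk is affordable forever, and it is a play of $\sigma$.

Multiplying these inequalities over the successive tables and using~\eqref{eq:surplus}, we find a constant $a>0$ with
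\[
B'_0\ge y_n\ge a\,e^{-\alpha J'N(n)}D_n^\alpha .
\]
The play has payoff at least $c$, so $D_n\ge(c-c')n/2$ for all large $n$. Thus $N(n)\ge\ln n/J'-O(1)$.
\end{proof}

\section{Revising on a Calendar}
For a calendar $t_1<t_2<\cdots$, \emph{block} $k$ runs from time $t_k$ to time $t_{k+1}$. Let $L_k=t_{k+1}-t_k$ and $\delta_k=L_k/t_{k+1}$. The calendar is \emph{$\kappa'$-steady} if $\delta_k\ln k\to1/\kappa'$. An example is given by $t_k=\lceil\exp(k/(\kappa'\ln k))\rceil$ for large $k$. A $\kappa'$-steady calendar has $\ln t_k\sim k/(\kappa'\ln k)$. Hence $L_k\to\infty$ and $N_T(n)\sim\kappa'\ln n\ln\ln n$.

\begin{theorem}\label{thm:cal}
Consider a strongly-connected game, a ratio $r\in(0,1)$, and a target $c$ with $m_*<c<g(r)$. Let $\kappa=1/I(r,c)$.
\begin{enumerate}
\item For every $\kappa'>\kappa$ and every $\kappa'$-steady calendar, Max has a strategy that follows the calendar and guarantees $c$.
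\item If a deterministic Max strategy follows a calendar $T$ and guarantees $c$, then
\[
\liminf_{n\to\infty}\frac{N_T(n)}{\ln n\ln\ln n}\ge\kappa .
\]
\end{enumerate}
\end{theorem}

\subsection{A strategy for steady calendars}
Max adapts his risk aversion to the current average. The lower the average, the more cautious is his table, and the more capital he keeps behind it.

\begin{proof}[Proof of Part 1]
By Lemma~\ref{lem:R}, choose $p<r$ with $\kappa'I(p,c)>1$, and write $g=g(p)$. For $a\in[c,g)$, let $\bar u(a)=\max\{u:R(p,u)\ge a\}$. This function is positive, finite, and non-increasing, and $\int_c^g\bar u=I(p,c)$.

We smooth it and leave some slack. For a small $\tau>0$, let $c_1=g-3\tau>c$, and define
\[
u(a)=\frac1\tau\int_{a+\tau}^{a+2\tau}\bar u\quad\text{for }a\in[c,c_1].
\]
Extend $u$ to be constant to the left of $c$ and to the right of $c_1$. Then $u$ is continuous, its values lie in an interval $[u_0,U]$ with $u_0>0$, and $R(p,u(a))\ge a+\tau$ for all $a\le c_1$. Let $\Phi(a)=\kappa'\int_a^{c_1}u$, which is strictly decreasing. Since $\Phi(c)\ge\kappa'\int_{c+2\tau}^{g-\tau}\bar u$, we can fix $\tau$ so that $\Phi(c)>1$. Let $M$ be as in Lemma~\ref{lem:walk}.

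Max bids $0$ until time $t_{k_0}$, for a large $k_0$. Let $m_k$ be the mean of block $k$, and define
\[
a_{k_0}=\max w,\qquad a_{k+1}=a_k+\delta_k(m_k-a_k),\qquad X_k=k^{\Phi(a_k)-\Phi(c)} .
\]
The numbers $a_k$ lie in $[\min w,\max w]$, and $t_ka_k-w(\pi^{t_k})$ is constant. Since $\kappa'\delta_k\ln k\to1$,
\begin{equation}\label{eq:X}
X_{k+1}=X_k\exp\big(-u(a_k)(m_k-a_k)+o(1)\big)
\end{equation}
as $k\to\infty$, uniformly over the plays.

If $a_k>c_1$, then Max bids $0$ in block $k$. Otherwise, he sets $u=u(a_k)$, picks a $(p,u,a_k+\tau)$-safe table $(b,f)$, and posts $(uX_kb/L_k,f)$.

\begin{claim}
If $k_0$ is large, then the bids are legal, and $Z_{t_k}\ge X_k+2e^{UW}\sum_{j\ge k}j^{-\Phi(c)}$ for all $k\ge k_0$.
\end{claim}
The series converges and $X_{k_0}\le k_0^{-\Phi(c)}$, so the inequality holds at $k_0$. Assume it for $k$. If $a_k>c_1$, then the capital does not change, and $X_k\le k^{-\Phi(c)}$. By~\eqref{eq:X}, $X_{k+1}\le2e^{UW}k^{-\Phi(c)}$, so the inequality persists.

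Now let $a_k\le c_1$. By Lemma~\ref{lem:walk}(a), each prefix of the block costs at most $X_k(1-e^{-UW}+UM/L_k)$, and each bid is at most $X_kUM/L_k$. Since $L_k\to\infty$, the remaining capital covers the bid. The whole block costs at most
\[
X_k\big(1-e^{u\tau}e^{-u(m_k-a_k)}+UM/L_k\big).
\]
By~\eqref{eq:X} and $e^{u\tau}\ge e^{u_0\tau}>1$, this is at most $X_k-X_{k+1}$ for large $k$. This proves the claim.

The claim and~\eqref{eq:capital} give $X_k\le B_0$. Hence $\limsup\Phi(a_k)\le\Phi(c)$, that is, $\liminf a_k\ge c$. Within block $k$ the average weight moves by $O(\delta_k)$, which tends to $0$. So the payoff is at least $c$.
\end{proof}

\subsection{A lower bound for all calendars}
Min carries out a series of \emph{raids}, each confined to a window of time. Since Max's lead cannot become negative, each raid yields her a small profit. An average over time scales shows that, whatever the calendar, there are enough good windows for these profits to grow without bound.

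\begin{proof}[Proof of Part 2]
Let $\sigma$ follow $T$ and guarantee $c$. Suppose that, for some $0<\kappa'<\kappa$, there are infinitely many $n$ with $N_T(n)\le\kappa'\ln n\ln\ln n$.

We first fix constants. By Lemma~\ref{lem:R}, choose $p>r$ and $\tau\in(0,1)$ such that $c-3\tau>m_*$ and $\kappa'I<1$, where $I=I(p,c-3\tau)$. Let
\[
\psi(u)=u\big(R(p,u)-c+3\tau\big)^+ .
\]
This function vanishes on some interval $[U,\infty)$ with $U>0$. It is bounded by a constant $\psi_*$, and $\int_0^\infty\psi(u)\,du/u=I$. Fix $\rho\in(\kappa'I,1)$, then $\epsilon>0$ with $\rho':=\rho+\epsilon+2W\epsilon<1$, and then an integer $H\ge1+2/(\tau\epsilon)$. Take $M$ from Lemma~\ref{lem:walk} for $3U$. Take $\pi_0$ from Lemma~\ref{lem:base} for $c'=c-\tau$ and $A=0$. On the affordable extensions of $\pi_0$, the lead $D_t=w(\pi^t)-c't$ lies in $[0,Wt]$.

Consider a large $n$ as above, and let $\Lambda=\ln n$. The times of $T$ cut $[0,n]$ into at most $\kappa'\Lambda\ln\Lambda+1$ blocks. For real $s$, define
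\[
\theta(s)=\epsilon e^{-s}\ln\Lambda,\qquad G(s)=\sum\psi(\theta(s)L),
\]
where $L$ ranges over the lengths of these blocks. Call $s$ \emph{good} if $\sqrt\Lambda\le s\le\Lambda-\ln(2H)$ and $G(s)+2\psi_*\le\rho\ln\Lambda$. The \emph{window} of $s$ runs from $t=\lceil e^s\rceil$ to $Ht$. For good $s$, it lies between $|\pi_0|$ and $n$.

\begin{claim}
There are $\Omega(\Lambda)$ good numbers whose windows do not overlap.
\end{claim}
Each block contributes exactly $I$ to $\int_{\mathbb R}G(s)\,ds$, regardless of its length. By Markov's inequality, the set on which $G+2\psi_*>\rho\ln\Lambda$ has measure at most $(\kappa'I/\rho+o(1))\Lambda$. The good numbers therefore have measure $\Omega(\Lambda)$. So they contain $\Omega(\Lambda)$ points at mutual distance at least $\ln(2H)$, and the windows of such points do not overlap.

\begin{claim}
Let $s$ be good. Suppose that an affordable extension of $\pi_0$ reaches the start of its window with surplus $y$. Then it has an affordable extension that reaches the end of the window with surplus at least $y(1+\Lambda^{-\rho'}/2)$.
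\end{claim}
Write $\theta=\theta(s)$. We have $\epsilon\ln\Lambda\le\theta t\le2\epsilon\ln\Lambda$ and $\theta\le\epsilon e^{-\sqrt\Lambda}\ln\Lambda$. Cut the window at the times of $T$. With $\ell=\lceil U/\theta\rceil$, split each part of length at least $2\ell$ further into parts with lengths in $[\ell,2\ell)$. We obtain $k=O(\Lambda\ln\Lambda)$ \emph{pieces}, on each of which the table is constant. For large $n$, we have $k\theta M\le\Lambda^{-2}$.

Let $u_i$ be $\theta$ times the length of piece $i$, so that $u_i\le3U$. Pieces that arise from splitting have $\psi(u_i)=0$, and all but two of the other pieces are whole blocks. Hence $\sum_i\psi(u_i)\le\rho\ln\Lambda$.

Put $c_i=R(p,u_i)+\tau$. With $m_i$ denoting the mean of piece $i$, define
\[
X_1=\Lambda^{-\rho-\epsilon}e^{-\theta D_t}\ge\Lambda^{-\rho'},\qquad X_{i+1}=X_ie^{-u_i(m_i-c_i)} .
\]
Let $(b,f)$ be Max's table in piece $i$. No table is $(p,u_i,c_i)$-safe, so Min can follow the walk that Lemma~\ref{lem:walk}(b) gives for $(b/(y\theta X_i),f)$. The cost of the whole piece, which is added to her surplus, is then at least
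\[
y\,(X_i-X_{i+1}-X_i\theta M).
\]
Each prefix of the piece costs at least $-yX_i(e^{3UW}-1+\theta M)$.

Let $t^{(j)}$ be the time at which piece $j$ starts, with $t^{(k+1)}=Ht$. Suppose that the walk is affordable up to $t^{(j)}$, so that $D_{t^{(j)}}\ge0$. Since $u_i(c_i-c')\le\psi(u_i)-\tau u_i$,
\begin{equation}\label{eq:raid}
\ln X_j=-(\rho+\epsilon)\ln\Lambda-\theta D_{t^{(j)}}+\sum_{i<j}u_i(c_i-c')\ \le\ -\epsilon\ln\Lambda-\tau\theta\,(t^{(j)}-t).
\end{equation}
In particular, $X_i\le\Lambda^{-\epsilon}$ for all $i\le j$. The costs telescope, so throughout piece $j$ the surplus is at least $y(1-\Lambda^{-\epsilon}e^{3UW}-\Lambda^{-2})$, which is positive for large $n$. By induction, the whole window is affordable. At its end, \eqref{eq:raid} and the choice of $H$ give $X_{k+1}\le\Lambda^{-2}$. The surplus is then at least
\[
y(1+X_1-X_{k+1}-\Lambda^{-2})\ge y(1+\Lambda^{-\rho'}/2).
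\]
This proves the claim.

Min follows $\pi_0$, raids in each of the $\Omega(\Lambda)$ windows, and takes winning steps at all other times. This multiplies the surplus of $\pi_0$ by at least $(1+\Lambda^{-\rho'}/2)^{\Omega(\Lambda)}$. Since $\rho'<1$, this factor is unbounded as $n$ grows, contradicting~\eqref{eq:surplus}.
\end{proof}

\subsection{Putting it all together}
\begin{corollary}
Consider a strongly-connected game and $r\in(0,1)$ with $m_*<g(r)$. No deterministic Max strategy guarantees a payoff above $m_*$ while making $o(\ln n)$ revisions on every play, or while following a calendar with $N_T(n)=o(\ln n\ln\ln n)$. Moreover, $K$ and $\kappa$ tend to infinity as $c\uparrow g(r)$.
\end{corollary}
\begin{proof}
Both constants are positive for every $c\in(m_*,g(r))$, so the first statement follows from Theorems~\ref{thm:free} and~\ref{thm:cal}. The second follows from Lemma~\ref{lem:Gamma}(c), the continuity of $I$, and $I(r,g(r))=0$.
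\end{proof}

We turn to the case in which Min posts the tables and Max is unrestricted.

\begin{theorem}\label{thm:min}
Consider a strongly-connected game, $r\in(0,1)$, and $c>g(r)$. For every infinite calendar, Min has a strategy that follows the calendar and keeps the payoff at most $c$.
\end{theorem}
\begin{proof}
Negate the weights and exchange the players. It then suffices to show that, for $c<g(r)$, Max can ensure $\limsup w(\pi^n)/n\ge c$. Choose $p<r$ with $c<g(p)$ and a $(p,0,g(p))$-safe table $(b,f)$. Thin out the calendar so that $t_{k+1}/t_k\to\infty$. Max bids $0$ before $t_1$. If block $k$ starts with capital $Z$, he scales $b$ by $Z/(2L_k(\|b\|+1))$. His capital stays above $Z/2$ throughout the block, so the bids are legal.

By Lemma~\ref{lem:walk}(a), every sufficiently long block of mean at most $c$ multiplies the capital by at least a fixed constant greater than $1$. The capital is positive and bounded, so infinitely many blocks have mean above $c$. At the end of block $k$, the average of the play differs from the mean of that block by $o(1)$.
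\end{proof}

\begin{remark}{\bf Richman and taxman bidding.}
Suppose that a portion $\tau\in[0,1]$ of the winning bid goes to the loser. For $q\in(0,1)$, let $p(q)=(q+\tau(1-q))/(1+\tau)$. The quantity $((1-q)B_n-qB'_n)/(1+\tau)$ falls by $(1-p(q))\beta$ when Max wins with a bid $\beta$, and it rises by $p(q)\beta$ when Min does. Use this quantity in Section~\ref{sec:capital}, with $q<r$ for the capital and $q>r$ for the surplus, and bound both by the total initial budget. The proofs then give the three theorems with $r$ replaced by $p(r)$, the bias identified in \cite{AHZ19}.
\end{remark}

\section{Discussion}
We determined how far a deterministic Max strategy in a strongly-connected mean-payoff poorman game must be from a positional one, for every target strictly between the least cycle mean and the value. Logarithmically many revisions are necessary and sufficient. Giving up control over their timing costs a factor of order $\ln\ln n$. The value of the game depends only on the expectation of a fair lottery over cycles, whereas the two constants depend on its distribution.

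The constants belong to the graph on which the tables are written. For example, \cite{AHI18} presents the one-slot auction with two vertices that record the last winner. A table for that graph holds two bids, so it is a different instance of our problem. It would be interesting to find the best trade-off between the number of revisions and the amount of finite memory that a table may use.

We leave three further questions open. Our lower bounds let Min compute Max's table, and we do not know whether secret randomization improves the constants. We have not considered games in which both players are limited in their revisions. Finally, $\Gamma$ and $R$ involve a maximum over Max's moves, and we do not know the complexity of computing them.

\end{document}
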